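\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the General Formula for Variable-Length Intrinsic Randomness under the Average Variational Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits variable-length intrinsic randomness for a general source on a finite alphabet. Yoshizawa, Saito, and Matsushima expressed the best mean length per symbol, when the average variational distance is asymptotically at most $\epsilon\in[0,1)$, by an optimization over sub-probability distributions. We give a short proof of their formula in its full generality by computing both sides from the definitions. Both are $+\infty$ if the limit superior of the smallest positive probability of a source sequence is at most $\epsilon$, and both are $0$ otherwise. The same computation gives their lower bound and their second-order formula.
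\end{abstract}

\section{Introduction}

In the problem of variable-length intrinsic randomness, a source sequence is converted into a string that should be long on average and nearly uniform given its length. Each output length has its own variational distance from the uniform distribution, and one may constrain
\begin{itemize}
\item[(i)] the maximum of these distances (e.g. \cite{han1}, \cite{han2}, \cite{vembu}),
\item[(ii)] their average over the length (e.g. \cite{ysm1}, \cite{ysm2}).
\end{itemize}

Criterion (i) goes back to Vembu and Verd\'u \cite{vembu} and Han \cite{han1}, \cite{han2}, who determined the optimal rate for vanishing distance. Yoshizawa, Saito, and Matsushima \cite{ysm1} adopted criterion (ii) as a counterpart of the variable-length resolvability of Yagi and Han \cite{yagi}. Their main theorem \cite[Theorem 3]{ysm1} states that
\begin{align}
S_{\rm i}(\epsilon|\mathbf{X})=G^{[\epsilon]}(\mathbf{X}) \label{formula}
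\end{align}
for every general source $\mathbf{X}$ on a finite alphabet and every $\epsilon\in[0,1)$. The left-hand side is the optimal rate, and the right-hand side is defined by a supremum over sub-probability distributions. Their later journal paper \cite{ysm2} treats both criteria.\footnote{Only the abstract of \cite{ysm2} was available to us. All definitions, theorem numbers, and comparisons of proofs refer to \cite{ysm1}.}

The direct part in \cite{ysm1} follows the method of \cite{han2}. It slices the information spectrum of a nearly optimal sub-probability distribution, discards the slices of small probability, applies a greedy packing lemma to each remaining slice, and sums the losses in distance and in length. The converse part builds a sub-probability distribution from a given mapping.

This paper proves (\ref{formula}) under the same assumptions with none of these steps. We look only at a least likely source sequence of positive probability. If its probability fits within the allowed distance, then this one sequence makes both sides of (\ref{formula}) infinite. If its probability exceeds the allowed distance by a fixed margin infinitely often, then both sides are zero. The proof therefore also evaluates the formula. For example, the value is $+\infty$ for every stationary memoryless source of positive entropy, even at $\epsilon=0$.

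The closest earlier idea is due to Li and Anantharam \cite[footnote 1]{li}. In the setting of secret key agreement, they remark that a very long key declared with low probability barely affects the average distance and can raise the expected length arbitrarily. The mapping in Sec.~IV-A is an instance of this idea. What we add is the exact condition under which it applies to deterministic mappings of a general source, the bound that holds when the condition fails, and the fact that $G^{[\epsilon]}(\mathbf{X})$ has the same threshold.

The remaining sections are arranged as follows. Sec.~II fixes notation and recalls the result for criterion (i). Sec.~III gives the formulation of \cite{ysm1} and the main results, and Sec.~IV proves them. Sec.~V compares the two criteria, Sec.~VI derives the second-order formula, and Sec.~VII concludes.

\section{Variable-Length Intrinsic Randomness: Review}

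The source alphabet $\mathcal{X}$ is finite, as in the main theorem of \cite{ysm1}. A {\it general source} $\mathbf{X}=\{X^n\}_{n=1}^\infty$ is any sequence of random variables such that $X^n$ takes values in $\mathcal{X}^n$. We write $P_{X^n}$ for the distribution of $X^n$.

Fix an integer $K\ge2$ and put $\mathcal{U}=\{0,\dots,K-1\}$ and $\mathcal{U}^*=\bigcup_{m\ge0}\mathcal{U}^m$, where $\mathcal{U}^0$ consists of the null string $\Lambda$ alone. The length of $u\in\mathcal{U}^*$ is $l(u)$, and $U^{(m)}$ is uniform on $\mathcal{U}^m$. All logarithms have base $K$, and $\iota_Q(x):=\log(1/Q(x))$. For probability distributions $P,P'$ on a countable set, the {\it variational distance} is
\begin{align}
d(P,P')&:=\frac12\sum_u|P(u)-P'(u)| \notag\\
&=\sum_u\max\{P(u)-P'(u),0\}. \label{tv}
\end{align}
The two expressions agree because the differences sum to zero.

For a mapping $\varphi_n:\mathcal{X}^n\to\mathcal{U}^*$, put $L_n=l(\varphi_n(X^n))$, and let $\mathcal{J}(\varphi_n)$ be the set of lengths $m$ with $\mathbb{P}[L_n=m]>0$. For these lengths, put
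\begin{align*}
d_m(\varphi_n)=d\bigl(P_{\varphi_n(X^n)|L_n=m},\,P_{U^{(m)}}\bigr).
\end{align*}
The result for criterion (i) is the following. We use it only for comparison in Sec.~V.

\begin{theorem}[\cite{han1}, \cite{han2}]\label{thm:han}
For a general source $\mathbf{X}$, the supremum of $\liminf_{n\to\infty}\frac1n\mathbb{E}[L_n]$ over all sequences of mappings with $\sup_{m\in\mathcal{J}(\varphi_n)}d_m(\varphi_n)\to0$ equals $\liminf_{n\to\infty}\frac1nH(P_{X^n})$, where $H$ denotes entropy.
\end{theorem}

\section{$\epsilon$-Variable-Length Intrinsic Randomness}

\subsection{Problem Formulation}

The definitions in this subsection are those of \cite{ysm1}. The {\it average variational distance} of $\varphi_n$ is
\begin{align}
\bar d(\varphi_n)=\sum_{m\in\mathcal{J}(\varphi_n)}\mathbb{P}[L_n=m]\,d_m(\varphi_n). \label{avg1}
\end{align}
Consider the probability distribution on $\mathcal{U}^*$ given by $P_{U^{(L_n)}}(u)=\mathbb{P}[L_n=l(u)]\,K^{-l(u)}$. Moving the weights in (\ref{avg1}) inside the absolute values gives
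\begin{align}
\bar d(\varphi_n)=d\bigl(P_{\varphi_n(X^n)},P_{U^{(L_n)}}\bigr). \label{avg2}
\end{align}

\begin{definition}[\cite{ysm1}]
For $\epsilon\in[0,1)$, call a rate $R$ {\it i$(\epsilon)$-achievable} if some sequence of mappings $\varphi_n:\mathcal{X}^n\to\mathcal{U}^*$ satisfies
\begin{align}
\limsup_{n\to\infty}\bar d(\varphi_n)\le\epsilon \label{constraint}
\end{align}
and $\liminf_{n\to\infty}\frac1n\mathbb{E}[L_n]\ge R$. The supremum of these rates is $S_{\rm i}(\epsilon|\mathbf{X})$.
\end{definition}

\begin{definition}[\cite{ysm1}]
For $\delta\in[0,1)$, let $\mathcal{Q}_\delta(\mathcal{X}^n)$ consist of the functions $Q$ on $\mathcal{X}^n$ that satisfy $0\le Q\le P_{X^n}$, are positive on the support of $P_{X^n}$, and have total mass $1-\delta$. Put
\begin{align*}
G^{[\delta]}(X^n)&=\sup_{Q\in\mathcal{Q}_\delta(\mathcal{X}^n)}\mathbb{E}[\iota_Q(X^n)],\\
G^{[\epsilon]}(\mathbf{X})&=\lim_{\tau\downarrow0}\liminf_{n\to\infty}\frac1nG^{[\epsilon+\tau]}(X^n),
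\end{align*}
where the expectation is taken under $P_{X^n}$.
\end{definition}

The set $\mathcal{Q}_\delta(\mathcal{X}^n)$ contains $(1-\delta)P_{X^n}$, and each of its members has $\iota_Q\ge0$. Hence $G^{[\delta]}(X^n)\in[0,+\infty]$.

\subsection{Main Results}

The source enters our results through a single number.

\begin{definition}
Let $p_n$ be the smallest positive value of $P_{X^n}$, and put
\begin{align*}
p^*=\limsup_{n\to\infty}p_n.
\end{align*}
\end{definition}

In the next theorem, the first equality is \cite[Theorem 3]{ysm1} and the second gives its value.

\begin{theorem}\label{thm:main}
For every general source $\mathbf{X}$ on a finite alphabet and every $\epsilon\in[0,1)$,
\begin{align*}
S_{\rm i}(\epsilon|\mathbf{X})=G^{[\epsilon]}(\mathbf{X})=
\begin{cases}
+\infty & (p^*\le\epsilon),\\
0 & (p^*>\epsilon).
\end{cases}
\end{align*}
\end{theorem}

\begin{IEEEproof}
Sec.~IV-A treats the case $p^*\le\epsilon$, and Sec.~IV-B treats the case $p^*>\epsilon$.
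\end{IEEEproof}

The lower bound of \cite[Theorem 4]{ysm1} is a consequence.

\begin{corollary}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:main}, $\underline{H}_\epsilon(\mathbf{X})\le G^{[\epsilon]}(\mathbf{X})$, where $\underline{H}_\epsilon(\mathbf{X})$ is the supremum of all $R$ with
\begin{align}
\limsup_{n\to\infty}\mathbb{P}\Bigl[\frac1n\iota_{P_{X^n}}(X^n)\le R\Bigr]\le\epsilon. \label{spectrum}
\end{align}
\end{corollary}

\begin{IEEEproof}
The argument is in Sec.~IV-C.
\end{IEEEproof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main} for $p^*\le\epsilon$}

For each $n$, choose $a_n\in\mathcal{X}^n$ with $P_{X^n}(a_n)=p_n$.

\medskip
\noindent{\bf [Evaluation of $S_{\rm i}(\epsilon|\mathbf{X})$]}

Let $\varphi_n$ send $a_n$ to a string of length $\lceil n^2/p_n\rceil$ and every other sequence to $\Lambda$. Length zero contributes nothing to (\ref{avg1}), since $\mathcal{U}^0$ has one element. The only other length has probability $p_n$, and a variational distance is at most one. Hence
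\begin{align}
\bar d(\varphi_n)\le p_n,\qquad \mathbb{E}[L_n]\ge n^2. \label{A1}
\end{align}
As $p^*\le\epsilon$, condition (\ref{constraint}) holds and every rate is achievable. Thus $S_{\rm i}(\epsilon|\mathbf{X})=+\infty$.

\medskip
\noindent{\bf [Evaluation of $G^{[\epsilon]}(\mathbf{X})$]}

Fix $\delta\in(\epsilon,1)$. For all large $n$ we have $p_n\le\delta$. For such an $n$ and $0<t<\min\{p_n,1-\delta\}$, put
\begin{align*}
Q(x^n)=
\begin{cases}
t & (x^n=a_n),\\[1mm]
\dfrac{1-\delta-t}{1-p_n}\,P_{X^n}(x^n) & (x^n\ne a_n).
\end{cases}
\end{align*}
The fraction lies in $(0,1)$ and the total mass is $1-\delta$, so $Q\in\mathcal{Q}_\delta(\mathcal{X}^n)$. Keeping only the term of $a_n$ gives $\mathbb{E}[\iota_Q(X^n)]\ge p_n\log(1/t)$. Letting $t\downarrow0$ with $n$ fixed, we obtain
\begin{align}
G^{[\delta]}(X^n)=+\infty\quad\text{for all large }n. \label{A2}
\end{align}
This holds for every $\delta\in(\epsilon,1)$, so $G^{[\epsilon]}(\mathbf{X})=+\infty$.

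\subsection{Proof of Theorem~\ref{thm:main} for $p^*>\epsilon$}

Fix any $\tau>0$ with $\epsilon+2\tau<p^*$, and put $\delta=\epsilon+\tau<1$. The set $N=\{n\mid p_n\ge\delta+\tau\}$ is infinite.

\medskip
\noindent{\bf [Evaluation of $S_{\rm i}(\epsilon|\mathbf{X})$]}

Let $\{\varphi_n\}$ satisfy (\ref{constraint}), and take $n\in N$ so large that $\bar d(\varphi_n)\le\delta$. An output $u$ of positive probability has probability at least $p_n$. By (\ref{avg2}) and (\ref{tv}),
\begin{align*}
\delta\ge P_{\varphi_n(X^n)}(u)-P_{U^{(L_n)}}(u)\ge p_n-K^{-l(u)}.
\end{align*}
Thus $K^{-l(u)}\ge\tau$ for every such $u$, and
\begin{align}
0\le\mathbb{E}[L_n]\le\log(1/\tau)\quad\text{for all large }n\in N. \label{B1}
\end{align}
Since $N$ is infinite, no positive rate is achievable. The constant mapping to $\Lambda$ achieves rate zero, so $S_{\rm i}(\epsilon|\mathbf{X})=0$.

\medskip
\noindent{\bf [Evaluation of $G^{[\epsilon]}(\mathbf{X})$]}

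Let $n\in N$ and $Q\in\mathcal{Q}_\delta(\mathcal{X}^n)$. The function $P_{X^n}-Q$ is nonnegative and has total mass $\delta$. Hence $Q\ge p_n-\delta\ge\tau$ on the support of $P_{X^n}$, and
\begin{align}
0\le G^{[\delta]}(X^n)\le\log(1/\tau)\quad\text{for all }n\in N. \label{B2}
\end{align}
Therefore $\liminf_{n\to\infty}\frac1nG^{[\epsilon+\tau]}(X^n)=0$ for every sufficiently small $\tau>0$, and $G^{[\epsilon]}(\mathbf{X})=0$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{remark}
Theorem~\ref{thm:main} also holds for a countably infinite alphabet if $p_n$ is defined as the infimum of the positive values of $P_{X^n}$. In Sec.~IV-A, choose $a_n$ with $0<P_{X^n}(a_n)\le p_n+1/n$ and replace $p_n$ by $P_{X^n}(a_n)$, which has the same limit superior. Sec.~IV-B needs no change.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:lower}}

If $p^*\le\epsilon$, then $G^{[\epsilon]}(\mathbf{X})=+\infty$ and the claim holds. Otherwise, take $\tau$ and $N$ as in Sec.~IV-B. For $n\in N$ we have $\iota_{P_{X^n}}(X^n)\le\log(1/\tau)$ with probability one. The left-hand side of (\ref{spectrum}) is then $1$ for every $R>0$. Hence $\underline{H}_\epsilon(\mathbf{X})\le0=G^{[\epsilon]}(\mathbf{X})$. \hfill$\blacksquare$

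\section{Discussion}

We first ask which sources fall on each side of the threshold. The number $p_n$ is at most the reciprocal of the size of the support of $P_{X^n}$. If this size tends to infinity, then $p^*=0$, and both sides of (\ref{formula}) are infinite for every $\epsilon\in[0,1)$. The value zero thus requires supports of bounded size along a subsequence. For example, if each $X^n$ takes two values with fixed probabilities $q\in(0,1/2]$ and $1-q$, then the value is $0$ for $\epsilon<q$ and $+\infty$ for $\epsilon\ge q$.

It follows that criteria (i) and (ii) differ even when the distance must vanish. For a stationary memoryless source of positive entropy, the optimal rate is that entropy under (i), by Theorem~\ref{thm:han}, and is infinite under (ii). This agrees with the objection to averaging raised in \cite{li}. The mapping of Sec.~IV-A is useless as a generator of random numbers, but the formulation admits it because the output length is unrestricted. Our proof does not address criterion (i) or variants that bound the output length.

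Equation (\ref{A2}) also bears on the original proof. The direct part in \cite{ysm1} begins by choosing $Q$ with $\mathbb{E}[\iota_Q(X^n)]>G^{[\epsilon+\tau]}(X^n)-\gamma$ for a constant $\gamma>0$. On a finite alphabet this is possible only when the supremum is finite. For $p^*\le\epsilon$, that step has to be read as a choice of $Q$ with arbitrarily large expectation. The proof in Sec.~IV covers the infinite value directly.

\section{Second-Order Variable-Length Intrinsic Randomness}

The bounds of Sec.~IV are not normalized by $n$, so they apply at the scale $\sqrt n$ as well.

\begin{definition}[\cite{ysm1}]
For $\epsilon\in[0,1)$ and $R\ge0$, let $T_{\rm i}(\epsilon,R|\mathbf{X})$ be the supremum of the real numbers $L$ for which some sequence of mappings satisfies (\ref{constraint}) and
\begin{align*}
\liminf_{n\to\infty}\frac{\mathbb{E}[L_n]-nR}{\sqrt n}\ge L.
\end{align*}
As usual, $\sup\emptyset=-\infty$.
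\end{definition}

The identity below is \cite[Theorem 5]{ysm1}, and we again add its value.

\begin{theorem}
For every general source $\mathbf{X}$ on a finite alphabet, every $\epsilon\in[0,1)$, and every $R\ge0$,
\begin{align*}
T_{\rm i}(\epsilon,R|\mathbf{X})
&=\lim_{\tau\downarrow0}\liminf_{n\to\infty}\frac{G^{[\epsilon+\tau]}(X^n)-nR}{\sqrt n}\\
&=\begin{cases}
+\infty & (p^*\le\epsilon),\\
0 & (p^*>\epsilon,\ R=0),\\
-\infty & (p^*>\epsilon,\ R>0).
\end{cases}
\end{align*}
\end{theorem}

\begin{IEEEproof}
If $p^*\le\epsilon$, both sides are $+\infty$ by (\ref{A1}) and (\ref{A2}). Suppose that $p^*>\epsilon$. Let $b_n$ be either $G^{[\epsilon+\tau]}(X^n)$ with $0<\tau<(p^*-\epsilon)/2$, or $\mathbb{E}[L_n]$ for any sequence of mappings satisfying (\ref{constraint}). The constant mapping to $\Lambda$ shows that such a sequence exists. By (\ref{B1}) and (\ref{B2}), the nonnegative sequence $b_n$ has a bounded subsequence. Hence $\liminf_{n\to\infty}(b_n-nR)/\sqrt n$ is $0$ for $R=0$ and $-\infty$ for $R>0$.
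\end{IEEEproof}

\section{Conclusion}

We have proved the general formula of Yoshizawa, Saito, and Matsushima for every general source on a finite alphabet and every $\epsilon\in[0,1)$ by evaluating its two sides. The proof compares the smallest positive source probability with the allowed average variational distance, and it needs neither spectrum slicing nor a packing lemma. It shows that the common value is always $0$ or $+\infty$, and it also yields the lower bound and the second-order formula of \cite{ysm1}.

\begin{thebibliography}{9}

\bibitem{han1}
T. S. Han, {\it Information-Spectrum Methods in Information Theory}. Springer, 2003.

\bibitem{han2}
T. S. Han, ``Theorems on the variable-length intrinsic randomness,'' {\it IEEE Trans. Inf. Theory}, vol. 46, no. 6, pp. 2108--2116, 2000.

\bibitem{li}
C. T. Li and V. Anantharam, ``One-shot variable-length secret key agreement approaching mutual information,'' arXiv:1809.01793, 2018.

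\bibitem{vembu}
S. Vembu and S. Verd\'u, ``Generating random bits from an arbitrary source: Fundamental limits,'' {\it IEEE Trans. Inf. Theory}, vol. 41, no. 5, pp. 1322--1332, 1995.

\bibitem{yagi}
H. Yagi and T. S. Han, ``Variable-length resolvability for general sources and channels,'' arXiv:1701.08712, 2017.

\bibitem{ysm1}
J. Yoshizawa, S. Saito, and T. Matsushima, ``Variable-length intrinsic randomness allowing positive value of the average variational distance,'' arXiv:1801.01699, 2018.

\bibitem{ysm2}
J. Yoshizawa, S. Saito, and T. Matsushima, ``Variable-length intrinsic randomness on two performance criteria based on variational distance,'' {\it IEICE Trans. Fundamentals}, vol. E102-A, 2019, doi:10.1587/transfun.E102.A.1642.

\end{thebibliography}

\end{document}
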